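# Verifying a reactive Voronoi planner with pure pursuit is PSPACE-hard on tracks with bends above 90 degrees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove lower bounds for verifying the vehicle of Karimi, Goyal and Duggirala, which steers by pure pursuit toward the Voronoi diagram of the visible walls. The model has continuous time, exact sensing, no steering limit, and one Voronoi site per wall. We fix the vehicle and any angle above 90 degrees, and consider circuits between two rational polygons whose bends do not exceed that angle. It is PSPACE-hard to tell whether the vehicle laps forever with a constant clearance or eventually collides. On some tracks with O(n) vertices it completes 2ⁿ laps and then collides. On others it is safe, but every inductive safety invariant made of convex sets needs 2ⁿ of them. The tracks have exponentially fine features but polynomial description size.

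## I. Introduction

A safety proof for an autonomous vehicle often follows one recipe. The closed loop is modeled as a hybrid system, sets of states are propagated through it, and the computation stops at a fixed point. Karimi, Goyal and Duggirala [1] carried this out for a *reactive* vehicle, which picks a waypoint on the Voronoi diagram of what its lidar sees and follows it by pure pursuit. They verified five circuits, in about a minute each. Their computations failed on turns of more than 90 degrees, and they pointed to better reachability methods as a remedy.

In this paper, we ask how much better such methods can become. The problem looks easy. The vehicle has three state variables, its planner has no memory, and on a straight road it forgets its initial error exponentially fast.

However, take a bend of slightly more than 90 degrees and cut off its tip with a short edge. For a moment the planner has two candidate waypoints, one on each side of the heading. Depending on the slope of the cut, the choice between them either tests the sign of the tracking error or amplifies that error. With these two operations, *the vehicle's lateral offset and heading can serve as the tape of a computer whose program is the track.*

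Our primary contribution is the resulting PSPACE-hardness theorem, together with unconditional exponential lower bounds on the number of laps before a collision and on the number of convex pieces in an invariant. They hold for a single known initial state, on circuits without obstacles or forks. The collisions occur at narrow gates. Without the gates, the tracks satisfy the hypotheses of the consistency theorem of [1], and locating the reachable positions to constant accuracy is still PSPACE-hard. All results concern the exact continuous-time model and use exponentially fine track geometry.

## II. Related work

The stability of pure pursuit on lines and circles was studied by Ollero and Heredia [2], and with Lyapunov functions by Park, Deyst and How [3]. Lemma 1 is an elementary statement of the same kind. Formal analyses of related controllers use reachability [4] or theorem proving [5], [6]. These works establish that particular systems behave well.

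Reachability is undecidable for many classes of hybrid and piecewise affine systems [7], [8], [9]. In those results, the reduction chooses the dynamics. Here the vehicle and its feedback law are fixed, and the reduction chooses only the walls. Hardness results for curvature-constrained planning [10] concern the existence of a path, whereas our vehicle makes no free choices.

The closest constructions are those in which geometry makes a particle compute. They include ray tracing [11], planar billiards [12], and planar optics with ideal lenses, where data is stored in the offset and angle of a ray [13]. We use Moore's encoding of a tape by two real numbers [14] and Toffoli's reversible gates [15]. What is new is the extraction of amplification and exact conditional operations from a stabilizing controller on one closed path. We know of no earlier complexity lower bound for the system of [1], or for pure pursuit.

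## III. Preliminaries

### A. Problem definition

A *track* is the region between two disjoint nested simple polygons, its *walls*. Its *global Voronoi diagram* Γ is the set of points equidistant from the two walls. Thus each wall is one site, and there are no Voronoi edges between two parts of one wall. This matches the analysis in [1], where the diagram is a closed chain at least half the minimum width from the walls. The widths m and M are twice the least and greatest distance from a point of Γ to the walls.

The vehicle is the segment joining its axle centers. It *collides* if this segment meets a wall. It completes a *lap* by winding once around the inner wall. It is *safe with margin* γ if it completes laps forever and stays at distance at least γ from the walls.

### B. Bicycle model

Let p be the rear axle center, θ the heading, L the wheelbase and δ the steering angle. Write $e_\theta=(\cos\theta,\sin\theta)$. We choose units in which the speed and the lookahead distance are 1. Then

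$$\dot p=e_\theta,\qquad \dot\theta=\tan\delta/L .$$

## IV. Planning and Control

### A. The Planner

An omnidirectional lidar of range R sits at the front axle. The *local Voronoi diagram* consists of the points equidistant from the visible parts of the two walls. The *lookahead circle* is the unit circle about p.

Among the points of the local diagram on this circle, the planner of [1] takes the one furthest along the heading. Equivalently, it minimizes |α|, where α is the point's bearing relative to the heading. Ties may be broken arbitrarily. They occur only at isolated times in our executions.

### B. The Controller

Pure pursuit sets $\tan\delta=2L\sin\alpha$, so $\dot\theta=2\sin\alpha$. As in the closed-loop equations of [1], we impose no steering limit. A limit with $\tan\delta_{\max}\ge 2L$ would never be exceeded.

Given an oriented line, let x be the position of p along it, y the offset to its left, and θ the relative heading. We call

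$$z=(y+\theta)+iy\in\mathbb C=\mathbb R^2$$

the *state*. The vehicle *tracks* the line if its waypoint is the forward intersection of the line with the lookahead circle. Put $\beta=\arcsin y$. Then $\theta=-\alpha-\beta$, the waypoint has abscissa $x+\cos\beta$, and

$$\dot\alpha=\frac{\sin(\beta-\alpha)}{\cos\beta},\qquad \dot\beta=-\frac{\sin(\alpha+\beta)}{\cos\beta},\qquad \frac{d}{dt}(x+\cos\beta)=\frac{\cos\alpha}{\cos\beta}. \tag{1}$$

Near z = 0 this gives

$$dz/dx=(-1+i)z+O(|z|^2). \tag{2}$$

**Lemma 1.** *Along a solution of (1) starting with |α|, |β| < π/2, neither max(|α|,|β|) nor |α|+|β| increases, and (α,β) → 0.*

*Proof.* If β ≥ |α| then $\dot\beta\le0$, and if α ≥ |β| then $\dot\alpha\le0$. If α, β ≥ 0 then $\dot\alpha+\dot\beta=-2\sin\alpha\le0$. If α ≤ 0 ≤ β then $\dot\beta-\dot\alpha=-2\tan\beta\cos\alpha\le0$. The other cases follow by changing both signs. Convergence follows from

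$$\frac{d}{dt}(\cos\alpha\cos\beta)=\frac{\sin^2(\alpha+\beta)+\sin^2(\beta-\alpha)}{2\cos\beta}.\qquad\blacksquare$$

## V. Rigorous Lower Bounds for Safety and Progress Verification

Fix L > 0, an integer W ≥ 10(L+1), a range R ≥ 4W, and an angle χ₀ with 90° < χ₀ ≤ 100°. A track with an initial pose is *regular* if the following hold.

- The walls have rational vertices, and Γ is a simple polygon.
- Every arc of Γ of length 100W has total absolute turning at most χ₀.
- The local and global diagrams agree in the lookahead disc whenever the vehicle is inside the track with p within distance 1 of Γ.
- The vehicle starts at a rational point of an edge of Γ, heading along it.

The perpendicular to Γ at the initial point is the *start line*.

**Theorem 2.** *There is a constant γ > 0, depending only on L, W and χ₀, for which the following hold.*

1. *It is PSPACE-hard to distinguish regular instances that are safe with margin γ from those in which the vehicle collides.*
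2. *For every n, there is a regular instance with O(n) vertices and poly(n) bits in which the vehicle completes at least 2ⁿ laps and then collides.*
3. *For every n, there is a regular instance of that size which is safe with margin γ and has the following property. Suppose convex sets in the (y,θ) plane cover the states in which the vehicle crosses the start line, and contain no state that leads to a collision. Then there are at least 2ⁿ of them.*
4. *Given a regular instance with m = 2W and M ≤ m/cos(χ₀/2), and a bounded number of segments, it is PSPACE-hard to distinguish whether p reaches one of the segments or always stays at distance at least γ from them.*

Part 3 applies to every inductive safety invariant that is a union of convex sets in the coordinates (x,y,θ), such as zonotopes or polytopes: intersect it with the start line. The tracks in part 4 satisfy R > M, R > L+1+M/2 and (L+1)² < m²/4, and hence the hypotheses of [1, Theorem 1]. Their width ratio can be made arbitrarily close to √2.

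Before proving the theorem, we analyze two kinds of road pieces, assemble them into instructions, and build the walls. Until Lemma 9 the planner is simply given Γ.

Choose χ ∈ (90°, χ₀) so that k = tan ω is rational, where ω = π − χ. Put $\Lambda=\lceil 1000W/\cos\omega\rceil$.

A *course* is an oriented polygonal path, specified by its edge lengths and turning angles, whose first and last edges have length at least Λ. Courses are joined without a turn. The *entry* and *exit states* are the values of z when p crosses the perpendiculars at the two ends.

### A. Trims and corners

Fix d ≥ Λ with d ≡ π/2 (mod 2π), and put $\lambda=e^{-4d}$. A *trim* is a course with four edges of length d and three turning angles κ₁, κ₂, κ₃ satisfying Σ|κⱼ| ≤ 1°.

**Lemma 3.** *There are ρ₀ > 0 and an analytic function κ(z,z′,τ), defined for |z|, |z′|, |τ| ≤ ρ₀ and zero at the origin, whose trim has net turn τ and takes entry state z to exit state z′. The exit state is analytic in the entry state, lengths and angles. Its derivative in the entry state is λI + O(|z|+|κ|) and has positive determinant.*

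*Proof.* For small states and angles, only one intersection lies ahead of the vehicle. It changes edges when a vertex crosses the lookahead circle, and these crossings are transversal. This gives analyticity.

To first order, passing to an edge turned by κ adds κ to y and −κ to θ. It therefore adds iκ to z. With $\xi=e^{(-1+i)d}$, equation (2) gives the linearized exit state

$$\lambda z+ie^{-1+i}(\kappa_1\xi^3+\kappa_2\xi^2+\kappa_3\xi).$$

If the parenthesis and Σκⱼ both vanish, the real polynomial κ₁t²+κ₂t+κ₃ has the three distinct roots $\xi,\bar\xi,1$. So κ = 0, and the implicit function theorem applies. ∎

A *cut corner* with parameters (h,μ) is the following path in coordinates (X,Y). It arrives along the negative X-axis at U = (0,0). It follows the line Y = (k−μh)X to its intersection V with the line Y = k(2h−X). It then leaves along that line toward the upper left. Its total turn is χ, and

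$$V=\big(h+O(h^2),\ kh-\mu h^2/2+O(h^3)\big).$$

The vehicle approaches while tracking the axis. Its *input* is the state it would have at X = −1 if it kept doing so. Its *output* is its state relative to the horizontal line through V, at the moment V reaches the lookahead circle. Write

$$z_{\rm in}=(1+i)kh+h^2(\nu+i\eta),\qquad z_{\rm out}=h^2\big((1+i)\mu/2+\nu'+i\eta'\big).$$

**Lemma 4.** *Let (ν,η) range over a bounded set, and let h be small. In both cases below, η′ = η + O(h).*

*(a) If |μ−4k| ≤ h and ν lies in a compact subset of (−k,0), then*

$$\nu'=\varphi(\nu)+O(h),\qquad \varphi(\nu)=k-\nu-4\sqrt{-k\nu}.$$

*(b) If |μ| ≤ h, there is a function Σ = ν + O(h) such that, whenever Σ ≠ 0,*

$$\nu'=\nu+k\,\operatorname{sign}\Sigma+O(h).$$

*On {Σ < 0}, the map (ν,η) ↦ (ν′,η′) is the restriction of a map H = (ν−k,η) + O(h). Both Σ and H are analytic in (ν,η,h,μ,k), and their estimates also hold for first derivatives in (ν,η).*

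*All estimates are locally uniform in k.*

*Proof.* Write p = (hs−1, y) and use s as time. During the approach, the intersection with the axis has bearing O(h). A rival with no larger absolute bearing has coordinates (hs+O(h²), O(h)). It can lie on a later edge only if s ≥ −s₀, for a constant s₀.

From s = −s₀ onward, let ν(s) and η(s) be the running variables defined by $z=(1+i)kh+h^2(\nu+i\eta)$. While they are bounded and α = O(h),

$$d\eta/ds=O(h),\qquad d\nu/ds=2\alpha/h+O(h). \tag{3}$$

Number the axis, the cut and the outgoing line 0, 1 and 2. Their intersections with the circle near the origin are the points $p+e_\psi$ with, respectively,

$$y+\sin\psi=0,\qquad y+\sin\psi=(k-\mu h)(hs-1+\cos\psi),\qquad y+\sin\psi=k(2h-hs+1-\cos\psi).$$

Put $b=k^3(1-s)^2/2$. Solving for the bearings ψ − θ gives

$$\begin{aligned}
\alpha_0&=-kh-h^2\nu+O(h^3),\\
\alpha_1&=-kh(1-s)-h^2(\nu+\mu s+b)+O(h^3),\\
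\alpha_2&=kh(1-s)-h^2(\nu-b)+O(h^3).
\end{aligned}$$

The three equations are nondegenerate at h = ψ = 0. So the remainders are h³ times analytic functions and may be differentiated. By (3), ν and η stay bounded. All other intersections have bearings bounded away from zero.

The candidates on the path are 0 and 2 until U enters the disc, at s = O(h). They are then 1 and 2 until V enters, at s = 1+O(h). Candidate 2 is the higher one. It therefore beats candidate j exactly when $S_j=-(\alpha_j+\alpha_2)/(2h^2)$ is positive. We have

$$S_0=\frac{ks}{2h}+\nu-\frac b2+O(h),\qquad S_1=\nu+\frac{\mu s}{2}+O(h).$$

Under either choice, $dS_0/ds=k/(2h)+O(1)>0$. So there is at most one switch before U enters, and it occurs at s = O(h). When U enters, S₀ = S₁, and ν and η are within O(h) of their input values.

Let Σ be the value S₀ would have at the entry of U if the vehicle tracked the axis throughout. Then Σ = ν + O(h). By the monotonicity just shown, the actual value has the same sign.

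After U enters, (3) gives

$$\frac{d\nu}{ds}=2k(1-s)\operatorname{sign}S_1+O(h),\qquad \frac{dS_1}{ds}=\frac\mu2+2k(1-s)\operatorname{sign}S_1+O(h).$$

In the rest of the proof, ν again denotes the input value.

In case (a), S₁ = ν + ks² + O(h) until it vanishes at $s_*+O(h)$, where $s_*=\sqrt{-\nu/k}\in(0,1)$. From there its derivative is positive under both choices, so there is exactly one switch. Hence

$$\nu'=\nu-\int_0^{s_*}2k(1-s)\,ds+\int_{s_*}^12k(1-s)\,ds+O(h)=\varphi(\nu)+O(h).$$

In case (b), |S₁| grows at rate at least k/2 until s = 1/2. It can lose only O(h) afterward. So its sign never changes, and integration gives the formula.

Define H by tracking the axis until U enters and the cut until V enters. In the rescaled variables, these flows and hitting times are analytic up to h = 0. This gives the remaining claims. ∎

Once V is inside the disc, both candidates are gone and the waypoint jumps. The next lemma shows that the vehicle recovers.

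**Lemma 5.** *Fix a large T. If h and the output z are small and μ is bounded, the vehicle tracks the outgoing edge from the jump until it is at distance T along that edge. Its state there is $\Phi_T(z)$, where $\Phi_T$ is independent of h and μ, is analytic in z, χ and T, and has positive Jacobian determinant. Moreover, $\Phi_T(0)\to0$ as T → ∞.*

*Proof.* First let h = z = 0. Put V at the origin and the outgoing edge on the positive x-axis. The incoming edge is then the ray through $e_\omega$. Initially

$$p=e_\omega,\qquad \theta=\omega-\pi,\qquad (\alpha,\beta)=(\chi-\omega,\ \omega).$$

Follow (1), and call its waypoint g. We show that g beats every rival for t > 0.

While θ < 0 we have α > 0, because α = 0 would give β > 0 and $\dot\alpha>0$. So θ increases. Also −β < α and |α|+|β| ≤ χ, which gives θ+|α| = −β ≤ χ/2.

If θ reaches zero, the solution has met the lines β = α, β = 0 and β = −α in that order. Applying the two norms of Lemma 1 alternately bounds max(|α|,|β|) on these lines by χ/2, χ/2 and χ/4. From then on, |θ|+|α| ≤ 3χ/4 < ω. So for all t > 0,

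$$\omega-\pi<\theta,\qquad \theta+|\alpha|<\omega. \tag{4}$$

In particular, $\langle p,e_{\omega-\pi/2}\rangle$ increases from zero at rate sin(ω−θ) > 0. Every point q of the incoming ray is therefore seen from p in a direction ψ ∈ (ω, ω+π). By (1), g has positive abscissa.

*Suppose θ ≤ −π/2.* So far x has not increased, y has decreased, and β = −θ−α > 0. Thus x − cos β < 0 < x + cos β, and V is inside the disc. The only rival is the point where the ray through $e_\omega$ leaves the disc. It has ψ ≤ ω+π/2, so π/2 < ψ−θ < 3π/2. It is behind the vehicle and loses.

*Suppose θ > −π/2.* Then cos θ > 0, so g beats the other intersection with the outgoing line, and $\langle g,e_\theta\rangle>0$. If θ ≤ ω−π/2, every q on the incoming ray has $\langle q,e_\theta\rangle\le0$ and loses. Otherwise (4) gives |α| < ψ−θ < 3π/2, and q loses again.

Now let h and z be small. For a fixed short time after the jump, U and V are ahead of the vehicle, so they remain inside the disc. The only rival during this time is on the incoming edge and behind the vehicle. On the remaining compact time interval, the strict comparisons above persist under perturbation.

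So $\Phi_T$ is the transition map of one analytic flow between two transversal sections, both crossed in the forward direction. It is therefore an orientation-preserving local diffeomorphism. The limit follows from Lemma 1. ∎

Fix an integer T ≥ Λ with $|\Phi_T(0)|<\rho_0/2$.

### B. Courses as instructions

Let ε be a small negative power of 2, and put σ = ε⁵. Data will be stored in ζ = z/σ = (ζ₁,ζ₂).

Let F be a locally affine map on an open subset of the plane. Let $P_\varepsilon$ be a family of courses with bounded length and a bounded number of edges. The family *acts as* F if every course whose lengths and angles are within ε⁶ of those of $P_\varepsilon$ takes entry state σζ to exit state

$$\sigma\big(F(\zeta)+O(\varepsilon)\big),$$

uniformly on compact subsets of the domain as ε → 0. A concatenation acts as the composition.

A course is *balanced* if its last edge has the direction of its first, and all its directions relative to the first lie in [−1°, χ+1°]. We call F *realizable* if a balanced family acts as F.

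Let $E_t$ be rotation by t, and put

$$D_G=\operatorname{diag}(G,1),\qquad \Theta(\zeta)=(\zeta_1+\operatorname{sign}\zeta_1,\ \zeta_2)\quad(\zeta_1\ne0).$$

**Lemma 6.** *The map Θ and all affine maps with positive determinant are realizable.*

*Proof.* A *stage* consists of a trim, a straight extension of length 1, a cut corner with an outgoing edge of length T, and a second trim. Both trims have net turn zero. The first takes 0 to a chosen input z₀. The second takes $\Phi_T(z_1)$ to 0, for a chosen output z₁.

Let J₀ be the derivative at 0 of $\Phi_T$ followed by the second trim, in the case z₁ = 0. Put J = λJ₀, so det J > 0. For other small z₁, the corresponding derivative at z₁ is J₀ + O(|z₁|).

*Amplification.* Given G > 1, let $\nu_0=-4k/(G+1)^2$. Then ν₀ ∈ (−k,0) and φ′(ν₀) = G. Take

$$h=\varepsilon^2,\qquad \mu=4k,\qquad z_0=(1+i)kh+h^2\nu_0,\qquad z_1=h^2\big(2k(1+i)+\varphi(\nu_0)\big).$$

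Entry state σζ gives ν+iη = ν₀ + ελζ + O(ε²). By Lemma 4(a), the output is $z_1+\sigma\lambda D_G\zeta+O(\varepsilon^6)$. So the stage acts as $JD_G$.

*Sign test.* Take

$$h=\sqrt{\lambda\sigma/k},\qquad \mu=0,\qquad z_0=(1+i)kh,\qquad z_1=0.$$

Now ν+iη = kζ + O(ε). By Lemma 4(b), the output is σλΘ(ζ) + O(ε⁶). So the stage acts as JΘ.

In both cases, an allowed perturbation changes k and h by O(ε⁶), and μ by O(ε⁶/h) = o(h). Lemma 4 still applies, and the displayed errors absorb the changes. Reflection replaces z by −z, and both maps are odd. So right-turning stages act as the same maps.

*Removing J.* By (2), a straight course of length t ≥ Λ acts as $e^{-t}E_t$. Let K = JD₂. Since tr$(E_tK)$ changes sign when t increases by π, we can choose t ≥ Λ at which it vanishes. The Cayley–Hamilton theorem then gives $(E_tK)^2=-(\det K)I$, so

$$E_{t+\pi}KE_t=(\det K)K^{-1}.$$

Hence a right-turning stage between two straights acts as cK⁻¹ for a fixed c > 0. Placing this after a left-turning stage gives a balanced course. We thus realize $cD_{1/2}\Theta$, and $cD_G$ for every G ≥ 1.

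Using straights for quarter rotations, we realize c′ diag(G,G′) for all G, G′ ≥ 1, with c′ independent of G and G′. Straights whose lengths are multiples of 2π make c′ as small as we wish. So all positive diagonal matrices are realizable, and then so are all rotations.

The singular value decomposition now gives every matrix with positive determinant, and hence also Θ. Finally, a trim taking 0 to σa acts as ζ ↦ λζ + a. This supplies translations. ∎

A *tile* is an open axis-parallel square of side 1/2 centered at a point of ℤ².

**Lemma 7.** *Any map that translates finitely many distinct tiles onto distinct tiles is realizable.*

*Proof.* First we add v = (0,a), with a a nonzero integer, to just those tiles in columns greater than j. For small t > 0, the function

$$l(\zeta)=\zeta_1-j-\tfrac12+ta\zeta_2$$

is positive on those tiles and negative on the other given tiles. It increases in direction v. So there are orientation-preserving affine coordinates in which {l > 0} is the right half-plane and v = (2,0). In these coordinates, the desired map is Θ + (1,0).

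By composing such maps, we can shift each column by its own integer amount. The same holds for rows. Now shift the rows so that all tiles lie in different columns. Shift the columns to put the j-th tile in row j, and shift the rows to center it at (0,j). Do the same for the target tiles and reverse those shifts. ∎

The next instruction turns one stored bit into a deviation of constant size.

**Lemma 8.** *There are a rational γ ∈ (0,1/4) and a balanced family with a marked point, its* gate*, at distance at least Λ from all its vertices, with the following behavior.*

- *On {ζ₁ < 0} the family acts as the identity, and the state is O(σ) within distance Λ/2 of the gate.*
- *For ζ in a compact subset of {ζ₁ > 0} and small ε, the vehicle reaches the gate with |y| ≥ 3γ.*

*Both statements tolerate the same perturbations as before.*

*Proof.* Use a stage with μ = 0 and a small rational h that does *not* depend on ε. By Lemma 4(b), Σ has a simple zero at a point (ν₀,0) with ν₀ = O(h). Let z₀ be this input. Let z₁ = −kh² + O(h³) be the output assigned to it by H.

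For entry state σζ, analyticity gives Σ = σl(ζ) + O(ε⁶), where l is a nonzero linear form. On {l < 0} the output is given by H. So there the stage acts as a linear map with positive determinant.

On {l > 0}, the output is kh² + O(h³) once ε is small. The exit state is then

$$2kh^2J_0(1,0)+O(h^3).$$

Choose a rational t ≥ Λ for which $E_tJ_0(1,0)$ has nonzero second coordinate. Append a straight of length t and put the gate at its end. There |y| = ch² + O(h³), with c > 0 independent of h. Fix h so small that this is at least ch²/2, and choose γ ≤ ch²/6.

Append a right-turning stage acting as K, which balances the course. By Lemma 6, we can prepend a rotation that turns l into a positive multiple of ζ₁. We can also append the inverse of the resulting linear map on {ζ₁ < 0}. ∎

**Computing the courses.** We will use a fixed finite list of these families. Their lengths and angles can be computed to b bits in time polynomial in b + log(1/ε).

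Indeed, they are obtained from elementary functions, from line-tracking flows and their derivatives over bounded times, and from nondegenerate implicit equations. The flows become polynomial differential equations after adjoining sin θ, cos θ and $(1-y^2)^{\pm1/2}$ as variables. A fixed polynomial initial value problem can be solved in time polynomial in the number of bits, the time horizon and a bound on the solution [16]. The solutions of our implicit equations converge as ε → 0, so Newton's method finds them from fixed rational starting points.

### C. Closing the circuit and building the walls

Fix an odd N > 360 with 2π/N ≤ ρ₀. The trim that has net turn 2π/N and takes 0 to 0 acts as a linear map with positive determinant. Precede it by a course realizing the inverse map, and call the result the *connector*. It acts as the identity.

A *block* is a concatenation of the balanced courses above, followed by the connector. The rigid motion from its initial frame to its final frame is a rotation by 2π/N. So N copies form a closed polygon.

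Round the directions of this polygon to rational unit vectors and its lengths to rationals. Restore closure by adjusting the lengths of two long edges whose directions differ by about χ. Polynomially many bits keep all changes below ε⁶. Take the starting point and the gates rational too, and call the result Γ.

At each gate, we may attach to each wall a *tooth*. This is an isosceles triangle with a base of length 2γ on the wall and its tip at distance 2γ from the gate.

**Lemma 9.** *The polygon Γ is simple. In polynomial time, one can construct a regular track with Voronoi diagram Γ, with m = 2W and M ≤ m/cos(χ₀/2). With the teeth attached, the track is still regular and has the same diagram.*

*Proof.* *Separation.* Consider the polygon before rounding, and let Π be its perimeter. Its direction at arclength t is within 52° of χ/2 + 2πt/Π. On an arc of length at most Π/6, all directions are therefore within 82° of one direction. The chord of such an arc is at least 1/8 of its length.

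The block endpoints form a regular N-gon with side at least (Π/N)cos 51°, and hence with circumradius at least 0.098Π. Two points at arc distance between Π/6 and Π/2 are therefore at distance at least

$$2(0.098\,\Pi)\sin 29.5^\circ-2\Pi/N>\Pi/16 .$$

These estimates have slack. After rounding, Euclidean distance on Γ is still at least one tenth of arc distance. So Γ is simple, and remote parts of it never meet the lookahead circle.

*The walls.* A *bend* is a cut corner or a trim vertex with nonzero turn. Its *anchor* is the point on its inner side at distance W from the lines of its two long edges. Along each long edge, between the perpendicular feet of the two adjacent anchors, run both walls parallel to the edge at distance W.

At a bend, the inner wall passes through the anchor. For the outer wall, let bⱼ be the reflection of the anchor in the line of the j-th edge of the bend. If v is the vertex between edges j and j+1, then the anchor, $b_j$ and $b_{j+1}$ lie on a circle about v. Join $b_j$ to $b_{j+1}$ by their two tangent segments, and call these the *roof* over v.

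Every individual vertex turns by less than 90°. So the roof lies in the cone from the anchor through $b_j$ and $b_{j+1}$. All constructed points are rational.

Everything built for a bend lies within Λ/400 of it. By the separation estimate, it suffices to check one bend with its long edges extended to rays. The walls are simple, since the roofs occupy consecutive cones and the straight pieces lie outside them.

*The global diagram.* Put the anchor at the origin. Let Γ₀ be the part of the bend between its two feet. For u ∈ Γ₀, define the disc

$$\Delta_u=\{q:|q|^2<2\langle q,u\rangle\}.$$

It is centered at u, and its boundary passes through the anchor and some bⱼ. For other u, let $\Delta_u$ be the open disc of radius W about u. Each disc touches both walls. We check that none contains a wall point.

The bend bounds a convex region, and a point q of the roof over v lies in the normal cone at v. So for u ∈ Γ₀,

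$$2\langle q,u\rangle\le2\langle q,v\rangle\le|q|^2.$$

Thus the roofs avoid the discs centered on Γ₀.

Let e be the incoming direction. Both Γ₀ and the roofs lie in the half-plane ⟨·,e⟩ ≥ 0. The incoming straight walls, and the centers of the incoming discs, are obtained from the anchor, b₁ and the foot by moving in direction −e. This motion increases the distance to every point of that half-plane. So these walls avoid the discs centered on Γ₀, and these discs avoid the roofs. The outgoing side is the same. Finally, the straight walls are at distance at least W from both long edges, so they avoid the discs of radius W.

Hence every point of Γ is equidistant from the walls. The radii lie between W and W/cos(χ₀/2), which gives the bounds on m and M. The teeth preserve equidistance because they are mirror images across a straight part of Γ.

Conversely, let q ∉ Γ. A shortest segment from q to the wall on the other side of Γ crosses Γ at some u. Going from q to u and then to the nearest point of the other wall gives a path of the same length. That path is not straight, since the walls are disjoint. So q is strictly closer to the wall on its own side.

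*The local diagram.* Let q be in the lookahead disc. It is within 2 of Γ and within L+1 of the lidar.

If q is more than L+1 from the walls, the lidar lies in the largest empty disc about q. That disc has diameter at most 4W, so the lidar sees every wall point nearest to q. Thus q lies on the local diagram exactly when it lies on Γ.

Otherwise q is near a tooth. In coordinates centered at the gate, q = (X,Y) with |X| ≤ W/2 and |Y| ≤ 2. Each tip lies in the cone opposite the other tooth, so neither tooth hides either tip from the lidar. For Y ≥ 0, the lower tip is the nearest point of the lower wall. The upper tip is strictly closer if Y > 0. By symmetry, both diagrams contain q exactly when Y = 0. ∎

### D. Simulation and proof of the theorem

Consider two stacks of bits, each padded below with zeros. A *routine* is a fixed sequence of operations of two kinds: moving the top bit of one stack to the other, and applying a permutation of {0,1}³ to the top three bits of the first stack.

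A routine *computes* f : {0,1}ⁿ → {0,1}ⁿ if, started with c on the first stack and zeros on the second, it leaves f(c) followed by zeros on the first stack. The second stack may end with anything.

For a string c = c₀c₁…, put $[c]=\sum_j c_j10^{-j}$.

**Lemma 10.** *Given a routine of length r ≥ n computing f, put $\rho=10^{-2r-4}$. In polynomial time, one can construct σ and a regular track with teeth, consisting of N blocks and O(r) vertices, with the following property. Let*

$$Q_c=\{z:\ \|z/\sigma-([c],0)\|_\infty\le\rho\},$$

*and suppose the vehicle enters a block in $Q_c$. If f(c) begins with 0, it stays at distance at least γ from the walls and enters the next block in $Q_{f(c)}$. If f(c) begins with 1, it collides in this block.*

*Proof.* Encode stacks (a,b) by ζ = ([a],[b]). To move a bit from the first stack to the second:

1. Divide ζ₂ by 10.
2. Move tile (1,0) to (0,1), while fixing tile (0,0).
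3. Multiply ζ₁ by 10.

The reverse move is the inverse. To permute three bits, multiply ζ₁ by 100, permute the corresponding tiles in rows 0 and 1, and divide ζ₁ by 100.

A block first performs the routine. It then erases unwanted bits and accumulated errors:

1. Divide ζ₂ by 10 a total of 2r+5 times.
2. Move n bits to the second stack.
3. Divide ζ₁ by 10 a total of 2r+5 times.
4. Move the n bits back.

Finally, it applies Lemma 8, conjugated by a translation so that its threshold is ζ₁ = 1/2, and then the connector.

Suppose first that all maps are exact. At each tile move, the initial error has grown to at most $10^{2r+2}\rho=1/100$. The lower digits contribute at most 1/9. So the point is within 1/8 of the correct tile center in each coordinate. After erasure, it is within $2\cdot10^{-2r-5}=\rho/5$ of ([f(c)],0). It is then more than 1/3 from the threshold, on the side given by the first bit of f(c).

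The block uses O(r) maps from a fixed finite list, which Lemmas 6–8 and the connector provide. Each is applied on a fixed compact subset of its domain. On slightly larger compact sets, there is one constant C ≥ 2 that bounds their local Lipschitz constants and for which each course has error at most Cε.

By induction, the true and exact values of ζ differ by at most $C^{O(r)}\varepsilon$. Choose $\varepsilon=2^{-O(r)}$ so that this is at most ρ/2 and all earlier smallness conditions hold. Then apply Lemma 9.

If the first bit is 1, the rear axle would reach the gate with 3γ ≤ |y| < 1, inside a tooth. So the vehicle collides. If the first bit is 0, the whole vehicle passes the gate within O(σ) of Γ and clears the teeth by at least γ. It is always within L+1 of Γ, so it also clears the rest of the walls. ∎

*Proof of Theorem 2.* The initial state z = 0 lies in the box of the all-zero string.

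**Parts 1 and 4.** Given a Boolean circuit f, it is PSPACE-hard to decide whether some iterate of f on the all-zero string begins with 1. To see this, let f be the step function of a polynomial-space machine. Encode configurations so that the initial one is zero and the first bit records acceptance.

Every circuit has a routine of polynomial length. Three-bit permutations include negations, adjacent swaps and Toffoli gates, and the padding supplies scratch bits [15]. Compute f(c), swap it to the bottom of the used part of the first stack, and move everything above it to the second stack.

Lemma 10 now proves part 1. For part 4, omit the teeth and take their 2N axes of symmetry, from tip to base, as the segments.

**Part 2.** Use strings

$$e\ c_1x_1\ c_2x_2\ \cdots\ c_nx_n\ c_{n+1}\ b,$$

where x is a counter and the carry bits $c_j$ are zero between steps. The following routine increments x modulo 2ⁿ.

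1. Flip c₁.
2. For j = 1,…,n, add $c_jx_j$ to $c_{j+1}$ modulo 2.
3. For j = n,…,1, add $c_jx_j$ to $c_{j+1}$, and then add $c_j$ to $x_j$.
4. Flip c₁.

This is one sweep in each direction, so its length is O(n).

Between steps 2 and 3, add $c_{n+1}$ to e. This costs O(n) adjacent swaps and moves. Then e first becomes 1 in block 2ⁿ. Using n+N counter bits in place of n gives at least 2ⁿ complete laps before the collision.

**Part 3.** Use the n-bit counter, but add b to e in place of $c_{n+1}$. The bit b starts at zero and never changes, so the vehicle is safe with margin γ. A lap adds N to the counter. Since N is odd, all 2ⁿ values occur at the start line. Choose one visited state for each value.

Take two of these states, lying in $Q_c$ and $Q_{c'}$ with [c] < [c′]. Let ĉ be c with its last bit b changed to 1. Both c and c′ end in 0, so

$$[c]+\rho<[\hat c]<[c']-\rho .$$

The segment joining the two states has |ζ₂| ≤ ρ, so it meets $Q_{\hat c}$. Every state in that box leads to a collision. Since ζ is linear in (y,θ), no admissible convex set contains two of the 2ⁿ chosen states. ∎

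## VI. Conclusion and Future Work

We have shown that bends slightly above 90 degrees let a polygonal track program the vehicle of [1]. In the exact model, and unless P = PSPACE, no sound polynomial-time method certifies all such tracks on which the vehicle has clearance γ. Unless NP = PSPACE, they do not all have short, efficiently checkable safety proofs in any one sound proof system. For invariants made of convex sets, the exponential lower bound is unconditional.

These are worst-case results, and we do not claim that they explain the particular tool failures reported in [1]. The constant γ is very small, and the proof does not cover sampled control or a fixed level of sensor noise. We have also proved no upper bound, either for general tracks or for tracks with bends below 90 degrees. A natural next question is how the cost of verification depends on the noise level.
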